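# The optimal exchange rate between noisy high-frequency data and i.i.d. data for large well-conditioned volatility matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A familiar rule says that $n$ noisy high-frequency observations carry as much information on a volatility matrix as $\sqrt n$ independent observations carry on a covariance matrix. This paper proves the rule simultaneously for all tests and all bounded Hilbert-valued functionals under squared loss, and locates the point where this simultaneous form fails. The volatility matrix is constant and the errors are Gaussian. The matrix lies within a small fixed spectral distance, and within Frobenius distance $D$, of a well-conditioned matrix. If $D^2\le c\sqrt n$, then in every dimension the noisy experiment, an i.i.d. normal sample and Gaussian matrix denoising can match each other's risk functions within a factor of two, after constant-factor changes of effective sample size. The matching is done by linear maps built from Kummer's identity for zonal polynomials. For $D\ge1$ and dimension at least $Cn^4$, the least number of i.i.d. observations that match the noisy experiment through a linear map has exact order $\min\{n,\max(\sqrt n,(nD)^{2/5})\}$. Under a bound on their total sparsity, the rule extends to well-conditioned sparse matrices. For parameters bounded in Frobenius norm, it extends to stochastic volatility without drift or leverage.

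## 1. Introduction

High-frequency prices, and many other records of continuous-time systems, are modeled as Itô processes observed with measurement errors. The errors limit what can be learned about the volatility matrix. When the number of components is large, one would like to know whether they merely reduce the sample size or change the statistical problem.

In fixed dimension the answer is known. The optimal rate is $n^{-1/4}$ [Gloter and Jacod (2001)], and it is attained by multi-scale, kernel and pre-averaging methods [Zhang (2006), Barndorff-Nielsen et al. (2008), Jacod et al. (2009)]. Reiß (2011), Bibinger et al. (2014) and Holtz (2018) obtained asymptotically equivalent Gaussian experiments.

In growing dimension, results have come one problem at a time. Wang and Zou (2010) estimated sparse volatility matrices, and Xia and Zheng (2018) studied the spectrum. Tao, Wang and Zhou (2013) found the minimax rate for sparse matrices. They turned the data into independent normal vectors with unequal covariances and reworked the lower bound of Cai and Zhou (2012) for such vectors. Their rate is the i.i.d. rate with $\sqrt n$ in place of $n$. They explained this by observing that only about $\sqrt n$ frequencies are informative. We ask whether that explanation is a theorem about the experiments themselves.

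Specifically, we say that one experiment *emulates* another if a single linear map converts each bounded statistic of the second into a statistic of the first and at most doubles its mean squared error, for every target and at every parameter value. Consider Gaussian errors and constant volatility matrices in a small spectral neighborhood, of Frobenius radius $D$, of a well-conditioned matrix. We prove that the noisy experiment, the i.i.d. experiment and Gaussian matrix denoising emulate one another when an effective sample size $m$ is raised to $C(m+D^2)$. The constants are free of the dimension $p$.

We then find how many i.i.d. observations are needed to emulate $n$ noisy ones. For $D\ge1$ and $p\ge Cn^4$, the order is $\sqrt n$ up to $D=n^{1/4}$. It is $(nD)^{2/5}$ from there until it reaches $n$. The high frequencies therefore do matter on large parameter sets.

The main obstacle is one of rank. The expectation of a statistic of $M$ normal vectors involves only zonal components whose partitions have at most $M$ rows. The noisy experiment produces up to $n$ rows. We remove the unwanted components with a hypergeometric multiplier. Kummer's identity shows that this multiplier is close to the identity at all parameter values at once. The lower bound exploits the same obstacle through a determinant of derivatives.

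Our comparison is related to several earlier ones. Wishart and Gaussian matrices are close in total variation when the sample size is much larger than $p^3$ [Jiang and Li (2015), Bubeck et al. (2016)]. Brennan and Bresler (2019) and Bresler and Harbuzova (2025) gave efficient reductions between sparse rank-one versions of the two models. Zou and Reeves (2026) proved Gaussian comparison theorems for free energies and posterior risks. Emulation is in the spirit of the variance ordering of linear experiments [Hansen and Torgersen (1974)] and of the less noisy ordering of channels [Körner and Marton (1977), Makur and Polyanskiy (2018)].

Our proofs also use established tools. The variance calculations follow Barankin (1949). Estimating a polynomial approximation without bias is a standard device for functionals; see Ibragimov, Nemirovski and Khasminskii (1986), Cai and Low (2011) and Chang and Kuchibhotla (2026). Koltchinskii (2021) treats bias reduction for smooth functionals of covariance matrices. We apply the approximation to the expectation of an arbitrary statistic, so the functional need not be smooth.

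Section 2 defines the experiments and the comparison. Section 3 gives the square-root law, and Section 4 gives the optimal exchange rate. Section 5 applies the law to sparse matrices under the spectral norm. Section 6 proves the theorems, and two appendices contain the technical arguments.

## 2. Comparison of volatility experiments

### 2.1. The model set-up

Let $B$ be a $p$-dimensional standard Brownian motion, and suppose that

$$dX(t)=\sigma_t^T\,dB_t,\quad X(0)=0,\qquad Y_\ell=X(\ell/n)+\varepsilon_\ell,\quad \ell=1,\dots,n. \tag{1}$$

Put $\gamma(t)=\sigma_t^T\sigma_t$ and $\Gamma=\int_0^1\gamma(t)\,dt$. Let $\mathbb S$ be the space of real symmetric $p\times p$ matrices, with $\langle A,A'\rangle=\operatorname{tr}(AA')$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|_2$. We compare three experiments with parameter $\Gamma$.

- $\mathcal H_n$ is model (1) with constant $\sigma$ and i.i.d. $N(0,\kappa^2I)$ errors independent of $B$, where $\kappa>0$ is fixed. Its *size* is $\sqrt n$.
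- $\mathcal W_m$ consists of $m$ i.i.d. $N(0,\Gamma)$ vectors. Its size is $m$.
- $\mathcal G_m$ consists of $\Gamma+m^{-1/2}Z$, with $Z$ standard Gaussian in $\mathbb S$. Its size is $m\ge1$.

Denote by $\mathcal M(\tau)$ the matrices in $\mathbb S$ with eigenvalues in $[1/\tau,\tau]$. For $\Gamma_0\in\mathcal M(\tau)$ and $D>0$ define

$$\Theta(\Gamma_0,D)=\{\Gamma_0+\Delta:\ \Delta\in\mathbb S,\ \|\Delta\|_2\le\delta,\ \|\Delta\|_F\le D\}.$$

Throughout, $\delta\le1/(4\tau)$ is a sufficiently small positive constant depending only on $\tau$ and $\kappa$.

### 2.2. Emulation

An experiment $\mathcal E$ *emulates* $\mathcal F$ on $\Theta$ if there is a linear map $\Phi$ from the bounded real statistics of $\mathcal F$ to the statistics of $\mathcal E$ such that

$$\Phi1=1,\qquad E_\Gamma(\Phi\phi)^2\le2E_\Gamma\phi^2\quad\text{for all }\phi\text{ and all }\Gamma\in\Theta. \tag{2}$$

Let $T$ be any function from $\Theta$ to a separable Hilbert space, and let $\hat T$ be a bounded estimator in $\mathcal F$. Applying (2) to the coordinates of $\hat T-T(\Gamma)$ gives

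$$E_\Gamma\|\Phi\hat T-T(\Gamma)\|^2\le2E_\Gamma\|\hat T-T(\Gamma)\|^2,\qquad\Gamma\in\Theta. \tag{3}$$

**Remark 1.** The bound (3) is pointwise in $\Gamma$. It therefore transfers minimax risks over all subsets of $\Theta$, Bayes risks under all priors, and adaptivity. Letting $T$ take orthonormal values covers composite tests and support recovery. Upper bounds under non-Hilbertian losses are not covered. Lower bounds for such losses do transfer when they rest on tests or Hilbert-valued functionals, as in Section 5. We make no claim about the cost of computing $\Phi$.

## 3. The square-root law

**Theorem 1.** *There is a constant $C$, depending only on $\tau$ and $\kappa$, with the following property. Let each of $\mathcal E$ and $\mathcal F$ be one of the three experiments of Section 2.1, with sizes $M$ and $m$ respectively. For every $p$, every $\Gamma_0\in\mathcal M(\tau)$ and every $D>0$, the experiment $\mathcal E$ emulates $\mathcal F$ on $\Theta(\Gamma_0,D)$ whenever*

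$$M\ge C(m+D^2).$$

**Remark 2.** If $D^2\le c\sqrt n$ for a small constant $c$, then $\mathcal H_n$ lies between two i.i.d. experiments whose sizes are of order $\sqrt n$. It also lies between two denoising experiments of that order. When $\mathcal E=\mathcal H_n$, our map does not use the error covariance. It satisfies (2) for i.i.d. $N(0,\Sigma)$ errors with any unknown $\Sigma$ such that $\|\Sigma\|_2\le\kappa^2$.

The center $\Gamma_0$ may be replaced by a preliminary estimator. For $0\le q<1$, with the convention $0^0=0$, let

$$\mathcal C_q(\pi)=\Big\{\Gamma\in\mathcal M(\tau):\ \max_i\sum_j|\Gamma_{ij}|^q\le\pi\Big\}.$$

For a class $\mathcal C$ and a function $T$ from $\mathcal C$ to the unit ball of a separable Hilbert space, write $R(\mathcal E)=\inf_{\hat T}\sup_{\Gamma\in\mathcal C}E_\Gamma\|\hat T-T(\Gamma)\|^2$.

**Theorem 2.** *Let $\mathcal E,\mathcal F$ be as in Theorem 1, with $m\ge2$, and put $\varpi=\{\log(mp)/m\}^{1/2}$. Assume either that $\mathcal C\subset\mathcal M(\tau)$ and $p\le m$, or that $\mathcal C\subset\mathcal C_q(\pi)$ and*

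$$\varpi\le1,\qquad\pi\varpi^{1-q}\le1,\qquad p\,\pi\varpi^{2-q}\le m. \tag{4}$$

*For each $a>0$ there is $C=C(a,q,\tau,\kappa)$ such that $M\ge Cm$ implies*

$$R(\mathcal E)\le2R(\mathcal F)+(mp)^{-a}.$$

**Remark 3.** Take $m\asymp\sqrt n$. The second condition in (4) says that the rate of Tao, Wang and Zhou (2013) is bounded. For $q=0$ the third reads $p\pi\log(np)\lesssim n$. Up to a logarithm, the matrix may thus have as many nonzero entries as there are time points, and $p$ may be far larger than $\sqrt n$.

We next allow stochastic volatility and non-Gaussian errors. Let $\mathcal S$ be a linear subspace of $\mathbb S$ with orthogonal projection $\Pi$, and fix $\Gamma_0\in\mathcal M(\tau)$. The parameter of interest is $\theta=\Pi(\Gamma-\Gamma_0)$. We impose the following conditions on (1).

**A1.** The process $\sigma$, the Brownian motion $B$ and the errors are independent, and $\|\gamma(t)\|_2\le2\tau$ for all $t$.

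**A2.** The errors are i.i.d. with mean zero and $\|\operatorname{Cov}(\varepsilon_1)\|_2\le\kappa^2$. Also, $\operatorname{Var}(\varepsilon_1^TA\varepsilon_1)\le\kappa_1\|A\|_F^2$ for all $A\in\mathcal S$.

**A3.** For some $D\ge1$ and all $t$, $\|\Pi\{\gamma(t)-\Gamma_0\}\|_F\le D$.

**Theorem 3.** *Consider the sequence model $\theta+m^{-1/2}z$, with $z$ standard Gaussian in $\mathcal S$ and $m\ge1$. Suppose that $\sqrt n\ge CmD^2$, where $C=C(\tau,\kappa,\kappa_1)$. There is a linear map $\Phi$ from the bounded statistics of this model to the statistics of $Y_1,\dots,Y_n$, with $\Phi1=1$, such that under every model satisfying A1–A3,*

$$E\{(\Phi\phi)^2\mid\sigma\}\le2E_\theta\phi^2,\qquad\theta=\Pi(\Gamma-\Gamma_0).$$

**Remark 4.** No smoothness of $\gamma$ is needed. If $\mathcal S$ corresponds to a fixed number of rows and columns, A1 implies A3 with bounded $D$ in every dimension.

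There is a converse. Take constant matrices $\Gamma_0+\theta$ with $\theta\in\mathcal S$, $\|\theta\|_2\le\delta$ and $\|\theta\|_F\le D$. By Theorem 1 and sufficiency, the sequence model of size $C(\sqrt n+D^2)$ emulates $\mathcal H_n$ on this set. For bounded $D$, constant volatility with Gaussian errors is therefore least favorable among the models A1–A3, up to constants in the risk and in $n$, for every bounded functional of such $\theta$.

## 4. Optimal exchange rate

Let $N^*(n,p,D)$ be the least $N\ge1$ for which $\mathcal W_N$ emulates $\mathcal H_n$ on $\Theta(I,D)$. Put

$$N_0(n,D)=\min\big\{n,\ \max\big(\sqrt n,(nD)^{2/5}\big)\big\}.$$

**Theorem 4.** *There are positive constants $C_*,C^*,C$, depending only on $\kappa$ and $\delta$, such that for all $n\ge1$ and $D\ge1$,*

$$C_*N_0(n,D)\le N^*(n,p,D)\le C^*N_0(n,D).$$

*The upper bound holds for every $p$, and the lower bound holds for $p\ge Cn^4$.*

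**Remark 5.** Thus $O(\sqrt n)$ i.i.d. observations emulate $\mathcal H_n$ in all dimensions if and only if $D^2=O(\sqrt n)$.

### 4.1. Model transformation

As in Tao, Wang and Zhou (2013), we diagonalize in time. The inverse of the matrix $(\min(k,\ell)/n)_{k,\ell\le n}$ has eigenvalues $4n\sin^2\{(2l-1)\pi/(4n+2)\}$. An invertible linear transformation therefore turns $\mathcal H_n$ into independent vectors

$$U_l\sim N(0,\Gamma+a_lI),\qquad a_l=4\kappa^2n\sin^2\frac{(2l-1)\pi}{4n+2}\asymp\frac{l^2}{n},\qquad l=1,\dots,n. \tag{5}$$

### 4.2. Lower bound

The term $(nD)^{2/5}$ comes from the following result.

**Theorem 5.** *Let $2\le d\le n$ and $D^2\ge2^{21}d(2+a_d)^2$. If $p\ge C(n^4+D^2)$, where $C=C(\kappa,\delta)$, then $\mathcal W_{d-1}$ does not emulate $\mathcal H_n$ on $\Theta(I,D)$.*

Theorem 5 concerns one linear map that serves all problems. Some restriction on the parameter set is needed even for a single test.

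**Proposition 6.** *For every $n\ge2$ there are a dimension $p$ and two hypotheses inside $\{\|\Gamma-I\|_2\le\delta\}$ with the following properties. In $\mathcal H_n$ some test has both maximal error probabilities at most $0.01$. In $\mathcal W_{n-1}$ the two maximal error probabilities of every test add up to at least $0.98$.*

**Remark 6.** We have no polynomial bound on $p$ in Proposition 6. It remains open whether a single test or functional can violate the square-root law on such a neighborhood when $p$ is polynomial in $n$.

## 5. An application to sparse volatility matrices

Tao, Wang and Zhou (2013) proved their minimax lower bound under the condition $\pi\lesssim n^{(1-q)/4}(\log p)^{-(3-q)/2}$. Theorem 1 reduces that bound to a short calculation with Gaussian means and removes the condition. The last inequality in (4) is not needed here, because the theorem is applied to one row at a time.

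**Theorem 7.** *Let $\tau\ge2$, $\pi\ge4$ and $n^{\beta/2}\le p\le\exp(\beta_0\sqrt n)$, with constants $\beta>1$ and $\beta_0>0$. In $\mathcal H_n$, for all large $n$,*

$$\inf_{\hat\Gamma}\sup_{\Gamma\in\mathcal C_q(\pi)}E_\Gamma\|\hat\Gamma-\Gamma\|_2^2\ge c\min\Big\{1,\ \pi^2\big(n^{-1/2}\log p\big)^{1-q}\Big\},$$

*where $c>0$ does not depend on $n$, $p$ or $\pi$.*

The bound is attained by the threshold estimator of Tao, Wang and Zhou (2013) or by $\hat\Gamma=I$, according to which term is smaller.

## 6. Proofs

The letters $C$ and $c$ denote positive constants that may vary between occurrences. They never depend on $n,m,p$ or $D$.

### 6.1. Zonal polynomials

For polynomials on a Euclidean space we use the Fischer inner product $P(\partial)\overline Q(0)$, with norm $\|\cdot\|_*$. Here $P(\partial)e^{\langle A,X\rangle}=P(A)e^{\langle A,X\rangle}$. If $P$ is homogeneous of degree $k$, then $\|P\|_*^2$ is $k!$ times the squared norm of its symmetric coefficient tensor. Hence, for a real or complex linear map $S$,

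$$\|P\circ S\|_*\le\|S\|^k\|P\|_*. \tag{6}$$

We identify a partition $\lambda$ with its set of $|\lambda|$ boxes $(i,j)$, $1\le j\le\lambda_i$. Let $\mathrm{hk}(\lambda)$ be the product of its hook lengths, and put

$$(a)_\lambda=\prod_{(i,j)\in\lambda}\{a+j-1-(i-1)/2\}.$$

Let $Z_\lambda$ be the zonal polynomial, normalized by $Z_\lambda(I_M)=2^{|\lambda|}(M/2)_\lambda$. A matrix argument stands for its eigenvalues. We use three classical facts.

**(F1)** The polynomials on $\mathbb S$ form an orthogonal sum $\bigoplus\mathcal P_\lambda$ over partitions with at most $p$ rows. The space $\mathcal P_\lambda$ is homogeneous of degree $|\lambda|$. Under the substitutions $X\mapsto A^TXA$ it is the irreducible $GL_p$-module with highest weight $2\lambda$. Its reproducing kernel is

$$K_\lambda(A,X)=2^{|\lambda|}Z_\lambda(AX)/\mathrm{hk}(2\lambda).$$

See Faraut and Korányi (1994), Chapter XI, and Macdonald (1995), Chapter VII.

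**(F2)** As power series [Macdonald (1995), Section VII.2],

$$\prod_l\det(I-x_lAX)^{-1/2}=\sum_\lambda2^{-|\lambda|}Z_\lambda(x)K_\lambda(A,X).$$

**(F3)** If no $(c)_\lambda$ vanishes, Kummer's identity holds as an identity of power series [Herz (1955); Muirhead (1982), Theorem 7.4.3]:

$$\sum_\lambda\frac{(a)_\lambda}{(c)_\lambda}K_\lambda(A,X)=e^{\langle A,X\rangle}\sum_\mu\frac{(c-a)_\mu}{(c)_\mu}K_\mu(A,-X).$$

By (F1) and the Littlewood–Richardson rule, a nonzero equivariant map $\mathcal P_\lambda\to\mathcal P_\nu\otimes\mathcal P_\xi$ can exist only if

$$\nu\subset\lambda,\qquad|\lambda|=|\nu|+|\xi|,\qquad\lambda\text{ is majorized by }\nu+\xi. \tag{7}$$

Applying this to $P\mapsto P(X+H)$ shows that a translate of $P\in\mathcal P_\lambda$ has only components $\nu\subset\lambda$. Let $\mathcal B_J$ be the sum of the $\mathcal P_\lambda$ with at most $J$ rows and at most $J$ columns. This space is therefore translation invariant.

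For analytic $g$, let $g^X$ be the power series $H\mapsto g(X+H)$. Write $g^X_k$ for its part of degree $k$ and $g^X_\lambda$ for its component in $\mathcal P_\lambda$. Given $m\ge1$, call $g$ *$(s,L)$-regular at $\Delta$* if

$$\|g^\Delta_\lambda\|_*\le sL^{|\lambda|}w_\lambda^{1/2}\quad\text{for all }\lambda\ne\emptyset,\qquad\text{where }w_\lambda=\prod_{(i,j)\in\lambda}(m+j).$$

### 6.2. Proofs of Theorems 1 and 2

The map $\Phi$ takes the expectation of a statistic, replaces it by a polynomial in $\mathcal B_J$, and estimates that polynomial without bias. The following propositions handle these three steps. They are proved in Appendix I.

**Proposition 8.** *Consider either $\mathcal G_m$ with $L=1$, or independent $N(0,\Gamma+a_lI)$ vectors with arbitrary $a_l\ge0$. In the second case, suppose that the numbers $x_l=\{(2\tau)^{-1}+a_l\}^{-2}$ satisfy*

$$\max_lx_l\le L^2,\qquad\sum_lx_l\le L^2m. \tag{8}$$

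*For bounded $\phi$, the function $g(X)=E_{\Gamma_0+X}\phi$ is holomorphic on the complex symmetric matrices with $\|X\|_2<3\delta$. If $\Delta\in\mathbb S$ and $\|\Delta\|_2\le\delta$, then $g$ is $(s,L)$-regular at $\Delta$ with $s^2=\operatorname{Var}_{\Gamma_0+\Delta}\phi$.*

**Proposition 9.** *There is an absolute constant $C_0$ such that the following holds. For each integer $J\ge m$ there is a linear map $g\mapsto P\in\mathcal B_J$, defined on the functions holomorphic for $\|X\|_2<3\delta$, that fixes constants. Suppose that $\|\Delta\|_2\le\delta$, $\|\Delta\|_F\le D$, $g$ is $(s,L)$-regular at $\Delta$, and*

$$C_0L\eta\le1,\qquad\text{where }\eta=(D^2/J+2\delta^2)^{1/2}.$$

*Then $|P(\Delta)-g(\Delta)|\le s/2$, and $\|P^\Delta_k\|_*\le s(C_0L\sqrt J)^k$ for all $k\ge1$.*

**Proposition 10.** *Suppose that we observe independent samples of size $M\ge2J$ from $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$, with $\Gamma_1,\Gamma_2$ positive definite. Let $\Gamma_0+\Delta=\beta_1\Gamma_1+\beta_2\Gamma_2$ with known $\beta_1,\beta_2$. For $P\in\mathcal B_J$ there is an unbiased estimator of $P(\Delta)$, linear in $P$, with variance at most*

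$$\sum_{k\ge1}(4\Lambda^2/M)^k\|P^\Delta_k\|_*^2,\qquad\Lambda^2=\beta_1^2\|\Gamma_1\|_2^2+\beta_2^2\|\Gamma_2\|_2^2.$$

*If $\beta_2=0$, the second sample is not used. In $\mathcal G_M$ the same conclusion holds with $4\Lambda^2$ replaced by $1$.*

**Proof of Theorem 1.** We first extract two normal samples from $\mathcal H_n$. Define the pre-averages

$$V_{h,r}=(2h)^{-1/2}\sum_{i=1}^h(Y_{r+h+i}-Y_{r+i}). \tag{9}$$

The signal increment from $(r+u)/n$ to $(r+u+1)/n$ enters the sum with weight $\min(u,2h-u)$. With error covariance $\Sigma$, it follows that

$$V_{h,r}\sim N(0,\Sigma+b_h\Gamma),\qquad b_h=(2h^2+1)/(6n).$$

Take $h=\lceil\sqrt n\rceil$, so that $b=b_h-b_1\asymp1$. Disjoint blocks of $2h+2$ observations give independent samples from $N(0,\Sigma+b_h\Gamma)$ and $N(0,\Sigma+b_1\Gamma)$. Each has size at least $\sqrt n/4$ when $n\ge64$. Proposition 10 applies with $\beta_1=-\beta_2=1/b$ and bounded $\Lambda$. It applies directly to $\mathcal W_M$ and $\mathcal G_M$.

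By (5), Proposition 8 holds for all three choices of $\mathcal F$ with a constant $L=L(\tau,\kappa)$. Require $\delta\le1/(2C_0L)$, and set

$$J=\lceil m+2C_0^2L^2D^2\rceil. \tag{10}$$

Then $C_0L\eta\le1$. Given $\phi$, form $g$, then $P$, and let $\Phi\phi$ be the unbiased estimator of $P$. This map is linear and $\Phi1=1$.

Fix $\Gamma=\Gamma_0+\Delta$ in $\Theta(\Gamma_0,D)$. If $M\ge C(1+L^2)J$ with $C$ large, the variance of $\Phi\phi$ is at most $s^2/4$. Hence $E_\Gamma\{\Phi\phi-g(\Delta)\}^2\le s^2$, and

$$E_\Gamma(\Phi\phi)^2\le2g(\Delta)^2+2s^2=2E_\Gamma\phi^2.\qquad\square$$

**Proof of Theorem 2.** Split the normal samples used above into halves. In $\mathcal G_M$, adding and subtracting an independent copy of the noise gives two independent copies of $\mathcal G_{M/2}$. The first half yields an unbiased estimator $\bar\Gamma$. It is a Gaussian matrix or a linear combination of at most two sample covariance matrices. Let $\delta$ be the constant associated with $2\tau$, and take $M/m$ large.

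If $p\le m$, put $\tilde\Gamma=\bar\Gamma$. The standard spectral deviation bounds give

$$\|\tilde\Gamma-\Gamma\|_2\le\delta/2,\qquad\|\tilde\Gamma-\Gamma\|_F^2\le m/2 \tag{11}$$

with probability at least $1-(mp)^{-a}/4$.

Under (4), fix a small $c$. By Bernstein's inequality, all entries of $\bar\Gamma-\Gamma$ are at most $c\varpi$ in absolute value, with the same probability. Let $\tilde\Gamma$ be $\bar\Gamma$ hard thresholded at $2c\varpi$. Its entrywise errors are then at most $3\min(|\Gamma_{ij}|,c\varpi)$. The left sides of (11) are at most $3\pi(c\varpi)^{1-q}$ and $9p\pi(c\varpi)^{2-q}$, so (11) holds again.

Round $\tilde\Gamma$ finely to a rational matrix $\Gamma_0$. On the event (11) we have $\Gamma_0\in\mathcal M(2\tau)$ and $\Gamma\in\Theta(\Gamma_0,\sqrt m)$. Take any estimator $\hat T$ in $\mathcal F$ with values in the unit ball. Compute $\Phi\hat T$ from the second half and project it onto the unit ball, returning $0$ if $\Gamma_0\notin\mathcal M(2\tau)$. On (11) the bound (3) applies, and elsewhere the loss is at most $4$. $\square$

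### 6.3. Proof of Theorem 3

Condition on $\sigma$. Write $|\cdot|$ for Euclidean norms, and put $\epsilon=mD^2/\sqrt n$, which is small by assumption.

*Step 1: Construct independent pieces.* With $h$ and $b$ as above, define

$$R_r=\Pi\{b^{-1}(V_{h,r}V_{h,r}^T-V_{1,r}V_{1,r}^T)-\Gamma_0\},\qquad0\le r\le n-2h.$$

The error covariance cancels in the mean. If $\bar\gamma_\ell$ is the average of $\gamma$ over $[(\ell-1)/n,\ell/n]$, then

$$ER_r=\sum_{u=1}^{2h-1}c_u\Pi(\bar\gamma_{r+u+1}-\Gamma_0),\qquad\sum_uc_u=1,\quad\sum_u|c_u|\le C,$$

with weights $c_u$ free of $r$. Thus $|ER_r|\le CD$ and $|n^{-1}\sum_rER_r-\theta|\le CD/\sqrt n$.

For a sum $V$ of independent centered vectors $v_i$ with covariances $\Sigma_i$,

$$\operatorname{Var}(V^TAV)=\sum_i\operatorname{Var}(v_i^TAv_i)+2\sum_{i\ne j}\operatorname{tr}(A\Sigma_iA\Sigma_j).$$

By A1 and A2, this gives $\operatorname{Var}\langle A,R_r\rangle\le C|A|^2$ for $A\in\mathcal S$.

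Divide the indices $r$ into consecutive groups $I_1,\dots,I_N$ of length $2h$, the last possibly shorter. Then $N\le\sqrt n$. Draw independent fair bits $\zeta_1,\dots,\zeta_{N+1}$ and put

$$W_i=4\zeta_i(1-\zeta_{i+1})\,n^{-1}\sum_{r\in I_i}R_r.$$

Adjacent groups are never both retained. Given $\zeta$, the $W_i$ are therefore independent. Their means $\theta_i$ satisfy $|\theta_i|\le CD/\sqrt n$, and their covariance operators have norm at most $C/n$.

Let $v=\sum_i\theta_i-\theta$. Then $E|v|^2\le CD^2/\sqrt n$, and changing one bit changes $v$ by at most $CD/\sqrt n$. The bounded differences inequality gives $E\exp(c\sqrt n|v|^2/D^2)\le2$. By Jensen's inequality,

$$E\exp(8m|v|^2)\le e^{C\epsilon}. \tag{12}$$

*Step 2: Define and expand the statistic.* Let $g(\theta)=E_\theta\phi$ and

$$\psi=\prod_{i=1}^N(1+\partial_{W_i})\,g(0),$$

where $\partial_W$ is the derivative in direction $W$. Let $\Phi\phi$ be the average of $\psi$ over $\zeta$.

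Put $f(x)=g(\theta+x)-g(\theta)$, with homogeneous parts $f_k$, and $s^2=\operatorname{Var}_\theta\phi$. The Hermite expansion of $\phi$ gives $\sum_km^{-k}\|f_k\|_*^2=s^2$. We have

$$\psi-g(\theta)=\sum_{S\subset\{1,\dots,N\}}\Big(\prod_{i\in S}\partial_{W_i-\theta_i}\Big)F_S(\partial)f(0),\qquad F_S(\alpha)=e^{-\langle\alpha,\theta\rangle}\prod_{i\notin S}(1+\langle\alpha,\theta_i\rangle).$$

Given $\zeta$, the terms of this sum are orthogonal.

*Step 3: Bound the terms.* Let $\alpha$ be circular complex Gaussian with variance $2m$ per coordinate. Then

$$B_S:=E_\alpha|F_S(\alpha)|^2=\sum_k(2m)^k\|(F_S)_k\|_*^2.$$

Use $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$ and the Cauchy–Schwarz inequality. For $|S|=j\le\sqrt n$ we obtain

$$B_S\le\exp\Big(4m\Big|v-\sum_{i\in S}\theta_i\Big|^2+4m\sum_i|\theta_i|^2\Big)\le\exp\{8m|v|^2+C\epsilon(j+1)\}.$$

Since $f(0)=0$ and $F_\emptyset(0)=1$, the square of the term $S=\emptyset$ is at most $s^2(B_\emptyset-1)$. For $j\ge1$, the Cauchy–Schwarz inequality gives

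$$|\nabla^jF_S(\partial)f(0)|^2\le B_S\sum_k(2m)^{-k}\frac{(k+j)!}{k!}\|f_{k+j}\|_*^2\le B_S\,j!\,(2m)^js^2.$$

The corresponding term has conditional second moment at most $(C/n)^j$ times this quantity. There are at most $n^{j/2}/j!$ sets of size $j$. Summing over $S$ and using (12) yields $E\{\psi-g(\theta)\}^2\le C\epsilon s^2\le s^2$. Hence $E(\Phi\phi)^2\le2g(\theta)^2+2s^2=2E_\theta\phi^2$. $\square$

### 6.4. Proofs of Theorems 4 and 5 and Proposition 6

**Proof of Theorem 5.** Suppose that $\Phi$ is an emulating map, and write $\Gamma=I+\Delta$.

*Step 1: Approximate exponentials.* By (2) and the Riesz representation theorem,

$$E_\Gamma\Phi\phi=E_\Gamma\{\phi(1+u_\Gamma)\},\qquad E_\Gamma u_\Gamma=0,\quad E_\Gamma u_\Gamma^2\le1.$$

Put $t=\{16(2+a_d)\}^{-1}$. Let $\Omega=(\omega_1,\dots,\omega_d)$ be a $p\times d$ matrix of independent circular complex normal variables with variance $t$. Define

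$$\phi_\Omega=\exp\sum_{l\le d}\{\omega_l^TU_l-\tfrac12(1+a_l)\omega_l^T\omega_l\},\qquad A=\tfrac12\Omega\Omega^T.$$

Then $E_\Gamma\phi_\Omega=e^{\langle A,\Delta\rangle}$. Define $v$ by

$$E_\Gamma\{\phi_\Omega(1+u_\Gamma)\}=e^{\langle A,\Delta\rangle}\{1+v(\Delta,\Omega)\}. \tag{13}$$

Expand $E_\Gamma(u_\Gamma\mid U_1,\dots,U_d)$ in orthonormal Hermite polynomials, using an eigenbasis of $\Gamma$, and call the coefficients $u_\alpha$. Then $v=\sum_{\alpha\ne0}u_\alpha z^\alpha/\sqrt{\alpha!}$, where $z_l=(\Gamma+a_lI)^{1/2}\omega_l$. The coordinates of $z$ are independent with variances at most $1/16$. Consequently

$$E_\Omega|v(\Delta,\Omega)|^2\le1/16. \tag{14}$$

Let $f$ be the density of $sZ$, where $s=D/(8p)$ and $Z$ is standard Gaussian in $\mathbb S$. Set $v=0$ outside the parameter set. With probability at least $1/2$, the squared singular values of $\Omega$ are all at least $tp/4$. By (14) we can fix such an $\Omega$ with $\int|v|^2f\le1/8$.

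*Step 2: Use the rank of the i.i.d. sample.* Put $F=\bar\Omega(\Omega^T\bar\Omega)^{-1}$ and $Q(B)=\det(2F^TBF)$. Then $Q(A)=1$, $\|F\|_2^2\le4/(tp)$, and $Q$ vanishes on matrices of rank less than $d$.

By Fourier inversion, the density of $\mathcal W_{d-1}$ is an integral of functions $e^{-\langle\Gamma,B\rangle}$ with $\operatorname{rank}B<d$. So $Q(\partial)$, acting in $\Delta$, annihilates this density. Moreover,

$$Q(A-\partial)=\det\big(1\{a=b\}-\partial_{ab}\big)_{a,b\le d},$$

where $\partial_{ab}$ is the derivative along $F_aF_b^T+F_bF_a^T$ and $F_a$ is a column of $F$. These directions have norm at most $8/(tp)\le s$. Their real and imaginary parts span a subspace $\mathcal V\subset\mathbb S$ of dimension at most $2d^2$.

Let $\mu$ be supported in a compact subset of the interior of $\{\|\Delta\|_2\le\delta,\|\Delta\|_F\le D\}$, with bounded derivatives of all orders along $\mathcal V$. Integration by parts gives, for bounded $\phi$,

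$$\int E_{I+\Delta}(\Phi\phi)\;Q(-\partial)\{e^{-\langle A,\Delta\rangle}\mu\}\,d\Delta=0.$$

Truncations of $\phi_\Omega$ converge to it in mean square, uniformly over the parameter set. With (13) we conclude that

$$\int(1+v)\,Q(A-\partial)\mu\,d\Delta=0. \tag{15}$$

*Step 3: Bound the differential operator.* Let $G=Q(A-\partial)f/f$. The part of degree $k$ of $B\mapsto Q(A-B)$ is $(-2)^ke_k(F^TBF)$, where $e_k$ is the sum of the principal minors of order $k$. On $d\times d$ matrices, (F1) gives $K_{(1^k)}(I,\cdot)=2^ke_k/(k+1)!$. Hence

$$\|e_k\|_*^2=2^{-k}(k+1)!\binom dk\le d^k.$$

By (6) and the orthogonality of Hermite polynomials,

$$\int|G|^2f\le\sum_k\Big(\frac{4d\|F\|_2^4}{s^2}\Big)^k\le\sum_k\Big(\frac{2^{12}d}{t^2D^2}\Big)^k\le2.$$

*Step 4: Truncate $f$.* Write $\Delta=y+y'$ with $y\in\mathcal V$ and $y'\in\mathcal V^\perp$. Let

$$\mathcal Y=\{\|y'\|_2\le\delta/2,\ \|y'\|_F\le D/2\}.$$

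Under $f$ we have $E\|y'\|_F^2\le D^2/64$ and $E\|y'\|_2\le E\|sZ\|_2\le CD/\sqrt p$. So $P_f(\mathcal Y)\ge1/2$.

On $\mathcal V$, take the indicator of the ball of radius $3\delta/16$. Convolve it with $d$ uniform laws on balls of radius $\delta/(32d)$, and with a smooth density supported in the ball of radius $\delta/32$. The resulting function $\chi$ equals $1$ for $\|y\|_F\le\delta/8$ and vanishes for $\|y\|_F\ge\delta/4$. For $j\le d$, applying $j$ of the operators $\partial_{ab}$ to $\chi$ gives a function bounded by $\{Cd^3/(tp)\}^j$. This is at most $1$, because $1/t\le Cn$ and $p\ge Cn^4$.

Write $Q(A-\partial)(\chi f)=(G+G')f$. By the Leibniz rule, $G'$ is a sum of at most $2^dd!$ products of two functions of $y$. One factor is bounded by $1$ and vanishes for $\|y\|_F<\delta/8$. The other is a polynomial of degree at most $d$, with $L^2(f)$ norm at most $2^d\sqrt{d!}$. Hölder's inequality and Gaussian hypercontractivity give

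$$\|G'\|_{L^2(f)}\le(Cd)^{2d}\,P_f(\|y\|_F\ge\delta/8)^{1/4}.$$

The variable $\|y\|_F^2/s^2$ is chi-square with at most $2n^2$ degrees of freedom, while $\delta^2/(8s)^2\ge\delta^2p$. If the constant in the condition on $p$ is large enough, then $\|G'\|_{L^2(f)}\le0.1$ and $\int\chi f\ge0.9$.

Now take $\mu=\chi(y)1_{\mathcal Y}(y')f$ in (15). Since $\int Q(A-\partial)\mu=\int\mu$, the Cauchy–Schwarz inequality gives

$$0.9\,P_f(\mathcal Y)\le8^{-1/2}(\sqrt2+0.1)\,P_f(\mathcal Y)^{1/2}.$$

This forces $P_f(\mathcal Y)<0.36$, a contradiction. $\square$

**Proof of Theorem 4.** Adding independent normal noise to $n$ i.i.d. observations produces (5). Averaging over the added noise shows that $N^*\le n$.

Let $m=\lceil\max(\sqrt n,(nD)^{2/5})\rceil$ and suppose that $m<n$. By (5), the vectors $(U_l)_{l>m}$ satisfy (8) with $L=C_2n/m^2\le C_2$, where $C_2$ depends only on $\kappa$. We take $\delta\le1/(2C_0C_2)$. Since $L^2D^2\le C_2^2m$, the integer (10) is at most $Cm$. The proof of Theorem 1 then shows that $Cm$ i.i.d. observations emulate $(U_l)_{l>m}$.

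Generate $U_1,\dots,U_m$ from $m$ further observations, and apply the emulating map to $\phi(U_1,\dots,U_m,\cdot)$. The map has finite rank, with coefficients given by integrals of $\phi$, so the result is jointly measurable. Inequality (2) holds conditionally on $U_1,\dots,U_m$, and hence unconditionally. This proves the upper bound.

For the lower bound we may assume that $n$ is large. Compare $I$ with $I+xe_1e_1^T$, where $e_1$ is the first coordinate vector and $x$ is a large multiple of $n^{-1/4}$. The pre-averages (9) estimate $\Gamma_{11}$ without bias and with variance $O(n^{-1/2})$. They give a test $\phi$ with both errors at most $0.01$. The test $1\{\Phi\phi>1/2\}$ then has both errors at most $0.08$. Pinsker's inequality yields $N^*x^2\ge c$, that is, $N^*\ge c\sqrt n$.

Since $N^*$ is nondecreasing in $D$, we may also assume that $D\le n^{3/2}$. Suppose that $N^*\le c_1(nD)^{2/5}$, and put $d=N^*+1$. For small $c_1$ we have $d\le n$. Also $2+a_d\le Cd^2/n$, so

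$$d(2+a_d)^2\le Cd^5/n^2\le Cc_1^5D^2.$$

For small $c_1$ this contradicts Theorem 5. $\square$

**Proof of Proposition 6.** Let $\mu$ be a smooth probability density on the symmetric $n\times n$ matrices, supported in $\{\|\Gamma-I\|_2\le\delta\}$. Put $\nu=\det(\partial)\mu$. Then

$$\int e^{-\langle\Gamma,B\rangle}\nu(\Gamma)\,d\Gamma=\det(B)\int e^{-\langle\Gamma,B\rangle}\mu(\Gamma)\,d\Gamma.$$

In particular $\int\nu=0$. Normalize the positive and negative parts of $\nu$ to obtain two priors. Taking $B=\frac12\sum_l\omega_l\omega_l^T$ compares the characteristic functions of the two mixtures. They coincide in $\mathcal W_{n-1}$ and, by (5), differ in $\mathcal H_n$.

Now use block diagonal matrices whose blocks are drawn independently from one of the two priors. The mixtures still coincide in $\mathcal W_{n-1}$. With enough blocks, the law of large numbers gives a test in $\mathcal H_n$ whose two average errors are at most $10^{-4}$. Let each hypothesis consist of those block diagonal matrices in $\{\|\Gamma-I\|_2\le\delta\}$ under which this test selects it with probability at least $0.99$. Each has mass at least $0.99$ under its prior. The two average errors of any test in $\mathcal W_{n-1}$ add up to $1$, and the claim follows. $\square$

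### 6.5. Proof of Theorem 7

We use the prior of Cai and Zhou (2012). Let $\delta$ correspond to $\tau=2$, and for a small constant $\upsilon$ put

$$r=\lfloor p/2\rfloor,\qquad\epsilon=\upsilon(n^{-1/2}\log p)^{1/2},\qquad k=\big\lfloor\min\{\pi\epsilon^{-q}/4,\ \delta/(2\epsilon)\}\big\rfloor\ge1.$$

Choose $k$-subsets $S_1,\dots,S_r$ of $\{r+1,\dots,2r\}$ uniformly, subject to each index being used at most $2k$ times. Draw independent fair bits $\zeta_1,\dots,\zeta_r$. Let $\Gamma$ have unit diagonal, $\Gamma_{ij}=\Gamma_{ji}=\epsilon\zeta_i$ for $j\in S_i$, and zeros elsewhere. Then $\|\Gamma-I\|_2\le2k\epsilon\le\delta$ and $\Gamma\in\mathcal C_q(\pi)$.

Apply $\hat\Gamma-\Gamma$ to the normalized indicator of $\{r+1,\dots,2r\}$. This gives

$$\|\hat\Gamma-\Gamma\|_2^2\ge\frac{(k\epsilon)^2}{r}\sum_{i\le r}(\hat\zeta_i-\zeta_i)^2$$

for certain statistics $\hat\zeta_i\in[0,1]$.

Fix $i$ and condition on $(\zeta_j,S_j)_{j\ne i}$. The set $S_i$ is then uniform among the $k$-subsets of at least $r/2$ available indices. The remaining matrices lie in $\Theta(\Gamma_0,1)$, where $\Gamma_0$ is the matrix with $\zeta_i=0$. By Theorem 1, the Bayes risk for $\zeta_i$ is at least half its value in $\mathcal G_M$, with $M=C\sqrt n$.

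In $\mathcal G_M$, the chi-square divergence between the mixture with $\zeta_i=1$ and the law with $\zeta_i=0$ satisfies

$$1+\chi^2=E\exp(2M\epsilon^2|S_i\cap S_i'|)\le\exp(2k^2p^{2C\upsilon^2}/r).$$

Here $S_i'$ is an independent copy of $S_i$, and the inequality compares the hypergeometric law with the binomial. We have $k^2\le\epsilon^{-2}\le\upsilon^{-2}p^{1/\beta}$. Hence $\chi^2\to0$ if $2C\upsilon^2<1-1/\beta$. Each $E(\hat\zeta_i-\zeta_i)^2$ is therefore bounded away from zero. Finally, $k\epsilon\ge c\min(1,\pi\epsilon^{1-q})$. $\square$

## Appendix I: Proofs of Propositions 8–10

Let $\{p_\alpha\}$ be a real orthonormal basis of the polynomials on $\mathbb S$, with each $p_\alpha$ in a single space $\mathcal P_{\lambda(\alpha)}$.

### I.1. Proof of Proposition 8

In $\mathcal G_m$ the function $g$ is entire. The Hermite expansion gives $\sum_{k\ge1}m^{-k}\|g^\Delta_k\|_*^2=s^2$, which proves the claim.

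In the other case, if $\|X\|_2<3\delta$, then $\Gamma_0+X+a_lI$ has positive definite real part, and so does its inverse. The Gaussian integral defining $g$ is therefore holomorphic.

Fix $\Gamma=\Gamma_0+\Delta$. Under $\Gamma+H$ with small $H$, the $l$th observation is a sum of independent vectors with covariances

$$\{(2\tau)^{-1}+a_l\}I+H\qquad\text{and}\qquad\Gamma-(2\tau)^{-1}I.$$

Average $\phi$ over the second summands, and call the result $\phi'$. It has the same mean function as $\phi$, and its variance at $H=0$ is at most $s^2$.

Let $\mathcal L_H$ be the likelihood ratio of the first summands relative to $H=0$. A Gaussian integral and (F2) give

$$E_0\mathcal L_H\mathcal L_{H'}=\prod_l\det(I-x_lHH')^{-1/2}=\sum_\lambda b_\lambda K_\lambda(H,H'),\qquad b_\lambda=2^{-|\lambda|}Z_\lambda(x).$$

Put $\ell_\alpha=p_\alpha(\partial)\mathcal L_H|_{H=0}$. Differentiating the last display yields

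$$E_0\ell_\alpha\ell_{\alpha'}=b_{\lambda(\alpha)}1\{\alpha=\alpha'\}. \tag{16}$$

The coefficient of $p_\alpha$ in $g^\Delta$ is $E_0\phi'\ell_\alpha$. Bessel's inequality gives $\|g^\Delta_\lambda\|_*^2\le s^2b_\lambda$ for $\lambda\ne\emptyset$. By Lemma 11 and (8), $b_\lambda\le L^{2|\lambda|}w_\lambda$. $\square$

### I.2. Proof of Proposition 9

Define

$$\mathcal T_{a,c}\,g=\sum_\lambda\frac{(a)_\lambda}{(c)_\lambda}\,g^0_\lambda,\qquad P=\mathcal T_{J/2,\,J/2+1/4}\ \mathcal T_{-J,\,-J-1/4}\ g.$$

No denominator vanishes. The inner operator removes the partitions with more than $J$ columns, so it has finite rank. The outer operator removes those with more than $J$ rows. Thus $P\in\mathcal B_J$, and constants are fixed.

Let $\mathcal T$ be either operator. We claim that there is an absolute constant $C_1\ge1$ with the following property. If $g$ is a polynomial that is $(s,L)$-regular at $\Delta$, and $C_1L\eta\le1/2$, then

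$$|\mathcal Tg(\Delta)-g(\Delta)|\le2C_1L\eta s,\qquad\mathcal Tg\text{ is }(s,3C_1L)\text{-regular at }\Delta. \tag{17}$$

*Step 1: Move the center of expansion.* Put $r_\mu=(c-a)_\mu/(c)_\mu$. For $g=e^{\langle A,\cdot\rangle}$ we have $g^X_\mu=e^{\langle A,X\rangle}K_\mu(A,\cdot)$. So (F3) says that

$$\mathcal Tg(X)=\sum_\mu r_\mu\,g^X_\mu(-X).$$

Comparing degrees in $A$ proves this identity for powers of linear forms, and these span the polynomials. For a polynomial $f$ define $Q_\mu f(X,H)=f^H_\mu(-X-H)$. We obtain the finite sum

$$(\mathcal Tg-g)(\Delta+H)=\sum_{\lambda\ne\emptyset}\ \sum_{\mu\ne\emptyset}r_\mu\,(Q_\mu g^\Delta_\lambda)(\Delta,H). \tag{18}$$

*Step 2: Bound one term.* Let $f=g^\Delta_\lambda$ and $k=|\lambda|$. To form $Q_\mu f$, one takes $f(U+H)$, projects orthogonally onto $\mathcal P_\mu$ in $U$, and substitutes $U=-X-H$. By (6), $\|Q_\mu f\|_*\le3^k\|f\|_*$. The term vanishes unless $|\mu|\le k$.

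Let $F$ be a nonzero component of $Q_\mu f$ in $\mathcal P_\nu\otimes\mathcal P_\xi$. The map $Q_\mu$ is equivariant, so (7) holds. For fixed $H$, the function $Q_\mu f(\cdot,H)$ is a translate of an element of $\mathcal P_\mu$. Hence also $\nu\subset\mu$. The reproducing property gives

$$\|F(\Delta,\cdot)\|_*\le K_\nu(\Delta,\Delta)^{1/2}\|F\|_*\le s(3L)^k\{w_\lambda K_\nu(\Delta,\Delta)\}^{1/2}.$$

For a box $(i,j)$ write $\rho=\max(i,j)$. Apply Lemmas 11–13, keeping in Lemma 12 only the boxes of $\nu$. This yields

$$|r_\mu|\,\|F(\Delta,\cdot)\|_*\le s(CL)^kw_\xi^{1/2}\prod_{(i,j)\in\nu}\frac{\{(m+\rho)(D^2+2\rho\delta^2)\}^{1/2}}{J+\rho}\le s(CL)^kw_\xi^{1/2}\eta^{|\nu|}.$$

The last inequality uses $J\ge m$.

*Step 3: Sum the terms.* Fix $\xi$ and $l=|\nu|$, so that $k=l+|\xi|$. There are at most $2^k$ partitions of size at most $k$, and so at most $8^k$ triples $(\lambda,\mu,\nu)$. From (18),

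$$\|(\mathcal Tg-g)^\Delta_\xi\|_*\le s(C_1L)^{|\xi|}w_\xi^{1/2}\sum_l(C_1L\eta)^l.$$

The sum starts at $l=1$ if $\xi=\emptyset$, and at $l=0$ otherwise. This proves (17).

*Step 4: Apply both operators.* Let $g$ be holomorphic as in the proposition. Its Taylor polynomials at $\Delta$ converge locally uniformly on $\{\|X-\Delta\|_2<2\delta\}$, which contains $0$. They are $(s,L)$-regular at $\Delta$. The inner operator uses only finitely many derivatives at $0$, so (17) extends to $g$ for that operator.

Now apply (17) twice, and take $C_0=18C_1^2$. The total error at $\Delta$ is at most $8C_1^2L\eta s\le s/2$, and $P$ is $(s,9C_1^2L)$-regular at $\Delta$. Since $P^\Delta\in\mathcal B_J$, each of its at most $2^k$ components of degree $k$ has $w_\xi\le(2J)^k$. This gives the bound on $\|P^\Delta_k\|_*$. $\square$

### I.3. Proof of Proposition 10

In $\mathcal G_M$, apply $\exp\{-\nabla^2/(2M)\}$ to $P$, where $\nabla^2$ is the Laplacian. Evaluate the result at the observation minus $\Gamma_0$. By the Hermite expansion, this is unbiased with variance $\sum_{k\ge1}M^{-k}\|P^\Delta_k\|_*^2$.

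For the normal samples, fix $(\Gamma_1,\Gamma_2)$ and parametrize the covariances as $\Gamma_i^{1/2}(I+H_i)\Gamma_i^{1/2}$. The target becomes

$$R(H_1,H_2)=P\Big(\Delta+\sum_i\beta_i\Gamma_i^{1/2}H_i\Gamma_i^{1/2}\Big).$$

It belongs to $\mathcal B_J\otimes\mathcal B_J$. By (6), its part of degree $k$ has norm at most $\Lambda^k\|P^\Delta_k\|_*$.

For each sample, (16) holds with $b_\lambda=(M/2)_\lambda$. This is at least $(M/4)^{|\lambda|}$ when $\lambda$ has at most $J\le M/2$ rows. The score $\ell_\alpha$ is a polynomial in the sample covariance matrix, so $E_H\ell_\alpha$ is a polynomial in $H$. By (16), $E_H\ell_\alpha=b_{\lambda(\alpha)}p_\alpha(H)$.

In the expansion of $R$, replace each $p_\alpha(H_i)$ by $\ell_\alpha/b_{\lambda(\alpha)}$, computed from the $i$th sample. The resulting estimator is unbiased at all parameter values. By (16), it satisfies the stated variance bound at $(\Gamma_1,\Gamma_2)$.

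The two sample covariance matrices form a complete statistic, even when they are singular, because the natural parameter set is open. The estimator therefore does not depend on the point $(\Gamma_1,\Gamma_2)$ used to construct it. So the variance bound holds everywhere. $\square$

## Appendix II: Three bounds on partitions

As before, $\rho=\max(i,j)$ for the box $(i,j)$.

**Lemma 11.** *For nonnegative $x=(x_l)$,*

$$Z_\lambda(x)\le\prod_{(i,j)\in\lambda}\Big\{\sum_lx_l+2(j-1)\max_lx_l\Big\}.$$

*If $\|\Delta\|_2\le\delta$ and $\|\Delta\|_F\le D$, then*

$$K_\nu(\Delta,\Delta)\le32^{|\nu|}\prod_{(i,j)\in\nu}\frac{D^2+2\rho\delta^2}{\rho^2}.$$

**Proof.** Let $X=\operatorname{diag}(x)$ and $W=G^TXG$, where $G$ has independent standard normal entries. Let $W_{[i]}$ be the leading $i\times i$ block of $W$. By Takemura (1984), Section 3.3,

$$Z_\lambda(x)=E\prod_i\det(W_{[i]})^{\lambda_i-\lambda_{i+1}}.$$

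Hadamard's inequality and the independence of the $W_{ii}$ bound this by $\prod_iEW_{ii}^{\lambda_i}$. Gaussian integration by parts gives $EW_{ii}^{j+1}\le(\operatorname{tr}X+2j\|X\|_2)EW_{ii}^j$. The first bound follows.

For the second bound, use (F1) and $\mathrm{hk}(2\nu)\ge\mathrm{hk}(\nu)^2$. It remains to show that $\prod\rho\le4^{|\nu|}\mathrm{hk}(\nu)$. In a row with $\nu_i\ge i$, the boxes with $j\ge i$ contribute

$$\prod_{j=i}^{\nu_i}j=\binom{\nu_i}{i-1}(\nu_i-i+1)!.$$

This is at most $2^{\nu_i}$ times the product of their hook lengths. The boxes with $i>j$ are treated by columns in the same way. $\square$

**Lemma 12.** *For $(a,c)=(-J,-J-1/4)$ and for $(a,c)=(J/2,J/2+1/4)$, there is an absolute constant $C$ such that*

$$\Big|\frac{(c-a)_\mu}{(c)_\mu}\Big|\le C^{|\mu|}\prod_{(i,j)\in\mu}\frac{\rho}{J+\rho}.$$

**Proof.** Each factor of $(c-a)_\mu$ has modulus at most $\rho$. For the denominator, let $x>0$ be at distance at least $1/4$ from the integers. Then

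$$\prod_{u=0}^{l-1}|x-u|\ge\Big(\frac{x+l}{12e}\Big)^l. \tag{19}$$

Indeed, if $l\le x/2$, every factor is at least $(x+l)/3$. Otherwise $l\ge(x+l)/3$, and the $r$th smallest factor is at least $r/4$. The product is then at least $l!/4^l\ge\{l/(4e)\}^l$.

For the first pair, apply (19) to row $i$ with $x=J+1/4+(i-1)/2$. For the second, double each factor and apply (19) to column $j$ with $x=J+1/2+2(j-1)$. In both cases $x+l\ge(J+\rho)/2$ for every box of that row or column. $\square$

**Lemma 13.** *Under (7), $w_\lambda\le2^{|\lambda|}w_\nu w_\xi$.*

**Proof.** Write $w_\lambda=\prod_iw(\lambda_i)$, with $w(l)=\prod_{j\le l}(m+j)$. The function $\log w$ is convex, so majorization gives $w_\lambda\le w_{\nu+\xi}$. Since $m+l+j\le(m+j)(1+l/j)$,

$$w(l+l')\le\binom{l+l'}{l}w(l)w(l')\le2^{l+l'}w(l)w(l').$$

Multiplying over the rows completes the proof. $\square$
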